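Claude

*Autonomous unpublished manuscript*

Research article

# Feasibility and limiting values of discretized continuous-time linear programming problems with sign-changing right-hand sides

**Abstract:** Wu's step-function method replaces a continuous-time linear program with time-dependent matrices by finite linear programs $(\mathrm P_n)$. It was asserted to recover the optimal value for right-hand sides of either sign, provided every $(\mathrm P_n)$ is feasible. We show that this fails, and we determine what holds instead for the following class. The data are piecewise analytic and, on each piece, either the constraint matrix is constant or no kernel entry on the corresponding diagonal block is a positive constant. For such data there are finitely many exceptional times such that, as the mesh tends to zero, feasibility and the limiting value depend only on which of these times are knots. If each piece is divided into $n$ equal cells, the optimal values are therefore asymptotic to an eventually periodic sequence that is nondecreasing under divisibility. Conversely, every such sequence occurs exactly for piecewise affine data, with any prescribed gap to the true value. For piecewise $C^\infty$ data periodicity fails: we construct a problem with two variables for which $(\mathrm P_n)$ is feasible if and only if $n$ is not squarefree.

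**Keywords:** continuous-time linear programming; discretized problems; piecewise analytic functions; feasibility; sets of multiples

**Mathematics Subject Classification:** 90C05, 90C48, 49M25

## 1. Introduction

Continuous-time linear programming goes back to Bellman [3]. Tyndall [9] developed a duality theory for constant matrices, and Levinson [6] extended it to time-dependent matrices. Buie and Abrham [4] studied numerical solution by discretization. Wu obtained error bounds for piecewise continuous data, first with constant matrices [10] and then with time-dependent matrices [11]. The method of [11] makes every discontinuity a knot and replaces each coefficient by its least favorable value on each cell. Every solution of the resulting linear program is a feasible step function for the original problem.

The classical theory assumes that the right-hand side $c$ is nonnegative. Section 2 of [11] proposes to assume only that all discretized problems are feasible. Theorem 4.1 there, stated without a sign condition, asserts that the upper limit of their values is the true optimal value. Its proof truncates an optimal dual solution, and truncation is shown to preserve optimality only for $c\ge0$ [11, Proposition 3.1(ii)]. Section 2 of [11] also asks whether a negative value of $c$ must make some discretized problem infeasible.

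Other work uses strict feasibility or special structure. Shindin and Weiss [8] prove strong duality for constant coefficients by discretization, under a Slater-type condition. Bampou and Kuhn [2] and Ahmadi and El Khadir [1] study polynomial approximations. The latter prove convergence under strict feasibility, and their Example 1 shows that without it affine coefficients can force a jump. We adapt that device in Section 6. Pullan [7] obtains optimal solutions with finitely many breakpoints for separated problems with piecewise analytic data. These results do not describe the discretization of [11] when strict feasibility fails.

We give such a description for piecewise analytic data satisfying condition (H) of Section 2.

- Finitely many exceptional times govern all sufficiently fine partitions (Theorem 5.1). They need not be singular points of any coefficient (Example 3.2).
- For equal subdivisions, the optimal values are asymptotic to an eventually periodic sequence that is nondecreasing under divisibility (Theorem 5.2).
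- Every such sequence occurs exactly, and the true value can be any real number at least as large as its maximum (Theorem 6.1).

Thus the answer to Wu's question is negative, and within this class we characterize all possible sets of feasible indices (Corollary 6.1). Analyticity cannot be weakened to infinite differentiability (Theorem 6.2). Nothing here contradicts the results of [11] for $c\ge0$.

Sections 2 and 3 introduce the problem and its discretization. Section 4 constructs the exceptional times, Section 5 proves convergence, and Section 6 gives the converse constructions.

## 2. Formulation and motivation

Let $\mathcal D=\{0=d_0<d_1<\dots<d_r=T\}$. The intervals $D_\nu=(d_{\nu-1},d_\nu)$ are called *pieces*, and the rectangles $D_\nu\times D_\mu$ are called *blocks*. We consider

$$
\begin{aligned}
\text{(CLP)}\qquad &\max\quad \int_0^T a(t)^\top z(t)\,dt\\
&\text{subject to}\quad B(t)z(t)\le c(t)+\int_0^tK(t,s)z(s)\,ds\quad\text{a.e.},\\
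&\phantom{\text{subject to}}\quad z\in L_q^2[0,T],\quad z\ge0 .
\end{aligned}
$$

As in [11], the following assumptions are in force.

- All entries of the data are uniformly continuous on each piece or block.
- The $p\times q$ matrices $B$ and $K$ are nonnegative.
- Every column of $B(t)$ is nonzero, and every nonzero entry is at least a fixed $\sigma>0$.

There is no sign condition on $a$ or $c$. An infeasible problem has value $-\infty$. Every feasible $z$ satisfies $\sigma\max_jz_j(t)\le C+C\int_0^t\max_jz_j$, so Gronwall's inequality gives $V(\mathrm{CLP})<\infty$.

The data are *piecewise analytic* if their restriction to each piece or block extends real-analytically to a neighborhood of its closure. Piecewise $C^\infty$ data are defined in the same way. Our convergence theorems use one more condition.

**(H)** For every $\nu$, either $B$ is constant on $D_\nu$, or no entry of $K$ is a positive constant on $D_\nu\times D_\nu$.

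The first alternative covers constant matrices, as in [10]. The second allows arbitrary time dependence of $B$ and holds for the numerical example of [11].

## 3. Discretization

A *partition* is a finite set $\mathcal P$ with $\mathcal D\subseteq\mathcal P\subset[0,T]$. Its points are *knots*, the open intervals between consecutive knots are *cells*, and $\|\mathcal P\|$ is the largest cell length.

On each cell, let $a^{\mathcal P}$ and $c^{\mathcal P}$ be the entrywise infima of $a$ and $c$, and let $B^{\mathcal P}$ be the entrywise supremum of $B$. On a product $E\times E'$ of cells, let $K^{\mathcal P}=\inf_{E\times E'}K$ if $E'$ strictly precedes $E$, and let $K^{\mathcal P}=0$ otherwise. A *$\mathcal P$-solution* is a function $z\ge0$, constant on cells, such that

$$
c^{\mathcal P}(t)+\int_0^tK^{\mathcal P}(t,s)z(s)\,ds-B^{\mathcal P}(t)z(t)\ge0. \tag{3.1}
$$

Let $V(\mathcal P)$ be the maximum of $\int_0^T(a^{\mathcal P})^\top z$ over all $\mathcal P$-solutions. This is the linear program of [11, Section 3].

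Let $\mathcal P_n$ divide each piece into $n$ equal cells, as in [11, Example 3.1], where this number is called $n^*$. We write $(\mathrm P_n)$ for the corresponding program and $V_n$ for its value.

**Remark 3.1.** In [11] the extrema are taken over closed cells, and the constraints are imposed at every time. In all our examples, give $a,c,K$ their upper limits and $B$ its lower limit on the boundaries of pieces and blocks. The two conventions then give the same discretized problems and the same value of (CLP), so the examples apply to [11] as written.

**Proposition 3.1.**

(i) *If $\mathcal P\subseteq\mathcal Q$, then every $\mathcal P$-solution is a $\mathcal Q$-solution and is feasible for (CLP). Moreover, $V(\mathcal P)\le V(\mathcal Q)\le V(\mathrm{CLP})$.*

(ii) *Let $z\ge0$ be bounded and measurable. If the left side of (3.1) has nonnegative integral over every cell, then the cell averages of $z$ form a $\mathcal P$-solution.*

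*Proof.* Under refinement, $a^{\mathcal P}$, $c^{\mathcal P}$ and $K^{\mathcal P}$ increase and stay below the true data, while $B^{\mathcal P}$ decreases and stays above $B$. For the kernel this uses $K\ge0$. This proves (i). Part (ii) holds because the discretized data are constant on cells and on products of cells. ■

**Example 3.1** (every partition is feasible and gives the wrong value). Maximize $\int_0^2z_1$ over $z\ge0$ subject to

$$
(1+t)z_1(t)+z_2(t)\le
\begin{cases}
1,&0<t<1,\\
-1+\int_0^1\big[(1+s)z_1(s)+z_2(s)\big]ds,&1<t<2.
\end{cases}
$$

Feasibility means that $(1+t)z_1+z_2=1$ a.e. on $(0,1)$ and $z=0$ a.e. on $(1,2)$. Hence $V(\mathrm{CLP})=\log2$, whereas every feasible step function has $z_1=0$. The function equal to $(0,1)^\top$ on the first piece and zero on the second is a $\mathcal P$-solution for every $\mathcal P$. Thus $V(\mathcal P)=0$ for all $\mathcal P$.

**Example 3.2** (a hidden exceptional time). Fix $\alpha\in(0,1)$. On $[0,2]$, impose $z_1(t)+z_2(t)/(1+t)\le1$ and

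$$
(1+t)z_1(t)+z_2(t)\le
\begin{cases}
1+\alpha,&0<t<1,\\
-(1+\alpha)+\int_0^1\big[(1+\alpha)z_1+z_2\big]ds,&1<t<2.
\end{cases}
$$

Consider a $\mathcal P$-solution on a cell $(t_-,t_+)\subseteq(0,1)$, and put $f=(1+\alpha)z_1+z_2$. If $t_+>\alpha$, then $f\le1+\alpha$, with equality only if $z_1=0$. If $t_-<\alpha$, then $f\le1+\alpha$, with equality only if $z_2=0$. The second piece forces equality on every such cell, so $\alpha$ must be a knot.

Conversely, if $\alpha$ is a knot, the values $(1,0)^\top$ on $(0,\alpha)$, $(0,1+\alpha)^\top$ on $(\alpha,1)$ and zero on $(1,2)$ give a solution. Here $B$ does not depend on $\alpha$, and $c$ and $K$ are constant on pieces and blocks.

## 4. Construction of the exceptional times

Throughout Sections 4 and 5 the data are piecewise analytic. Let $\Sigma_0$ consist of $\mathcal D$ and the following finitely many points.

- For each entry of $B$ or $c$ that is nonconstant on a piece, include its critical points there.
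- Let $k(t,s)$ be an entry of $K$ on a block $D_\nu\times D_\mu$. If $k$ is a nonconstant function of $t$ alone, include its critical points.
- If $\partial_sk\not\equiv0$, include every $t_0\in\bar D_\nu$ for which $k(t_0,\cdot)$ is constant. These are the zeros of the nonzero analytic function $\int_{D_\mu}(\partial_sk)^2ds$. For each such $t_0$, write
$$
k(t,s)-k(t_0,s)=(t-t_0)^mG(t,s),\qquad G(t_0,\cdot)\not\equiv0, \tag{4.1}
$$
with $G$ analytic, and include also the zeros of $G(t_0,\cdot)$ in $\bar D_\mu$.

For the next two lemmas, fix a $\mathcal P$-solution $z$ and a row $i$. The slack of this row in (CLP) is

$$
g(t)=c_i(t)+\int_0^tK_i(t,s)z(s)\,ds-B_i(t)z(t).
$$

**Lemma 4.1.** *Let $E$ be a cell and $t_0\in\bar E$, with values at $t_0$ understood as limits from $E$. Suppose that $g(t_0)=0$.*

(i) *On $E$ we have $c_i\ge c_i(t_0)$. If $z_j>0$ on $E$, then also $B_{ij}\le B_{ij}(t_0)$ on $E$.*

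(ii) *Let $z_j>0$ on a cell $E'$ that meets $(0,t_0)$. Then $K_{ij}(t_0,\cdot)$ equals a constant $k_0$ on the piece containing $E'$, and $K_{ij}\ge k_0$ on $E\times E'$. If $E'=E$, then $k_0=0$.*

(iii) *In (ii), let $e\notin\Sigma_0$ be an endpoint of $E'$. Then $K_{ij}(t,s)\ge k_0$ for all $t\in E$ near $t_0$ and all $s$ near $e$.*

*Proof.* By (3.1), for $t\in E$,

$$
g(t)\ge(c_i-c_i^{\mathcal P})(t)+\sum_j(B^{\mathcal P}_{ij}-B_{ij})(t)z_j(t)+\sum_j\int_0^t(K_{ij}-K^{\mathcal P}_{ij})(t,s)z_j(s)\,ds. \tag{4.2}
$$

Every term and every integrand on the right is nonnegative, so all of them vanish at $t_0$. This gives (i), and it gives (ii) by analytic continuation in $s$.

Part (iii) follows from (ii) if $K_{ij}$ is independent of $s$ on the block. Otherwise (4.1) applies and $G(t_0,e)\ne0$. For $t$ near $t_0$, the sign of $K_{ij}(t,s)-k_0$ is then independent of $s$ near $e$. It is nonnegative when $t\in E$ and $s\in E'$. ■

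Let $t_0\in D_\nu\setminus\Sigma_0$. We call the row *frozen at $t_0$* if $c_i$ is constant on $D_\nu$, and $K_{ij}$ is constant on $D_\nu\times D_\mu$ whenever $z_j\not\equiv0$ on $D_\mu\cap(0,t_0)$.

**Lemma 4.2.** *Let $t_0\in D_\nu\setminus\Sigma_0$.*

(i) *If $g(t_0-)=g(t_0+)=0$, the row is frozen at $t_0$.*

(ii) *If $t_0$ is an endpoint of a cell $E$ and $g(t)=o(|t-t_0|)$ in $E$, the row is frozen at $t_0$. Moreover, $B_{ij}$ is constant on $D_\nu$ whenever $z_j>0$ on $E$.*

*Proof.* Since $t_0\notin\Sigma_0$, Lemma 4.1(ii) shows that each kernel entry in question is a function $k(t)$ on its block. By the choice of $\Sigma_0$, it suffices to show that each relevant function has derivative zero at $t_0$.

In (i), both $c_i$ and $k$ have a local minimum at $t_0$, by Lemma 4.1.

In (ii), every term of (4.2) is $o(|t-t_0|)$. This settles $c_i$ and $B_{ij}$. It also settles $k$ when $z_j>0$ on a cell $E'$ preceding $E$, because that cell contributes $(k(t)-k(t_0))\int_{E'}z_j$. In the remaining case $E'=E$, we have $k(t_0)=0$ and $k\ge0$, so again $k'(t_0)=0$. ■

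Example 3.2 shows that $\Sigma_0$ is too small. We enlarge it using the jumps of the solutions themselves.

For a finite set $Z\supseteq\Sigma_0$ and $\mathcal D\subseteq Y\subseteq Z$, define the *class*

$$
\mathcal C(Z,Y)=\{\mathcal P:\mathcal P\cap Z=Y\}.
$$

Its *solutions* are the $\mathcal P$-solutions for $\mathcal P$ in the class. They form a convex set, because the class is closed under finite unions and Proposition 3.1 applies. Its *segments* are the components of $[0,T]\setminus Z$.

For a segment $U$, let $L_U\subseteq\mathbb R^q$ be the span of all jumps $z(e+)-z(e-)$, where $e\in U$ and $z$ is a solution of the class. Let $B_I$ consist of the rows indexed by $I$, and let $\mathbb R^J$ be the space of vectors supported in $J$. Call $t\in U$ *singular* if, for some $I$ and $J$, the rank of $B_I(t)$ on $L_U\cap\mathbb R^J$ is less than its maximum over $U$. By analyticity there are finitely many singular points.

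A segment $U$ is *good* if it has no singular point and the jumps in $U$ of some single solution span $L_U$. A class is *good* if all its segments are good, or if it has no solution.

**Proposition 4.1.** *Every class is a finite union of good classes.*

*Proof.* Give a segment $U$ the weight $2\dim L_U$, increased by one if it has a singular point. Record the numbers of segments of weights $2q+1,2q,\dots,0$. We use induction on this vector in lexicographic order. This is the multiset ordering of [5].

Suppose the class is not good, and let $U$ be a segment that is not good. We choose a finite set $X\subset U$.

- If $U$ has singular points, let $X$ be the set of these points.
- Otherwise, choose a solution $z^0$ whose jumps in $U$ span a space $L^0$ of maximal dimension. Then $L^0\ne L_U$. Let $X$ be the set of jump points of $z^0$ in $U$.

In the second case, every jump of a solution $z$ at a point of $U\setminus X$ lies in $L^0$. If not, the jumps of $(1-\epsilon)z^0+\epsilon z$ would have rank greater than $\dim L^0$ for small $\epsilon>0$.

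The class is the union of the classes $\mathcal C(Z\cup X,Y\cup X')$ with $X'\subseteq X$. Passing to any of these can only remove solutions, so the weights of segments other than $U$ do not increase. Each new segment inside $U$ has a space of smaller dimension or, in the first case, the same space and no singular point. Its weight is therefore smaller than that of $U$. The recorded vector decreases, and the induction hypothesis applies. ■

## 5. Convergence of optimal values

The next proposition shows that, in a good class, the knots outside $Y$ are dispensable.

**Proposition 5.1.** *Assume (H). Let $\mathcal P$ belong to a good class $\mathcal C(Z,Y)$, and let $z$ be a $\mathcal P$-solution whose jumps in $U$ span $L_U$ for every segment $U$. Then*

$$
\liminf_{\mathcal Q\supseteq Y,\ \|\mathcal Q\|\to0}V(\mathcal Q)\ge\int_0^Ta^\top z\,dt .
$$

*Proof.* We first modify $z$ near the points of $\mathcal P\setminus Z$, which we call *free knots*. For a free knot $e$ in a segment $U$, put

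$$
z_e^\pm=z(e\pm),\qquad \Delta_e=z_e^+-z_e^-,\qquad \bar z_e=\tfrac12(z_e^++z_e^-).
$$

Let $J_e$ be the support of $\bar z_e$. Let $I_e$ be the set of rows whose slack vanishes at both $e-$ and $e+$. Then $\Delta_e\in L_U\cap\mathbb R^{J_e}$ and $B_{I_e}(e)\Delta_e=0$.

We claim that there are vectors $\delta_e\in\mathbb R^{J_e}$ satisfying

$$
B_{I_e}(e)\delta_e=B'_{I_e}(e)\Delta_e,\qquad \sum_{e\in U}\delta_e=0\quad\text{for every segment }U. \tag{5.1}
$$

On a piece where $B$ is constant, take every $\delta_e=0$. On any other piece, $B_{I_e}(t)$ has constant rank on $L_U\cap\mathbb R^{J_e}$ near $e$. Hence $\Delta_e$ extends to a smooth curve $\Delta(t)$ in this space with $B_{I_e}(t)\Delta(t)=0$. The vector $\delta_e=-\Delta'(e)$ satisfies the first equation. The sum of these vectors over $U$ lies in $L_U$, so it equals $\sum_{e\in U}u_e\Delta_e$ for suitable scalars $u_e$. Replacing $\delta_e$ by $\delta_e-u_e\Delta_e$ gives both equations.

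Let $\mathcal Q\supseteq Y$ and $\eta=\|\mathcal Q\|^{1/2}$. Define

$$
y(t)=\begin{cases}\bar z_e+\eta\delta_e,&t\in W_e=(e-\eta,e+\eta),\ e\text{ a free knot},\\ z(t),&\text{otherwise}.\end{cases}
$$

For small $\eta$, the windows $W_e$ are disjoint and lie in their segments, and $y\ge0$. Moreover,

$$
\int_{W_e}(y-z)=2\eta^2\delta_e,\qquad \int_U(y-z)=0. \tag{5.2}
$$

Since $\int(a^{\mathcal Q})^\top y\to\int a^\top z$, it remains to show that the cell averages of $y$ form a $\mathcal Q$-solution.

Fix a row $i$, with slack $g$ as in Section 4, and put

$$
R(t)=c_i^{\mathcal Q}(t)+\int_0^tK_i^{\mathcal Q}(t,s)y(s)\,ds,\qquad \rho(t)=R(t)-B_i^{\mathcal Q}(t)y(t).
$$

The data are Lipschitz on pieces and blocks. Together with (5.2), this gives

$$
\rho=g+O(\eta^2)\ \text{ outside the windows},\qquad
\rho=\tfrac12\big(g(e-)+g(e+)\big)+O(\eta)\ \text{ on }W_e. \tag{5.3}
$$

We show that each $t_0\in[0,T]$ has a neighborhood $N$, independent of $\eta$, such that for all small $\eta$,

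$$
\int_Q\rho\,dt\ge0\quad\text{for every $\mathcal Q$-cell }Q\subset N. \tag{5.4}
$$

Compactness and Proposition 3.1(ii) then finish the proof. If $t_0\in Y$, we treat its two sides separately, since no $\mathcal Q$-cell contains it. We write $\underline t$ for the left endpoint of the $\mathcal Q$-cell containing $t$.

**Case 1: $t_0$ is not a free knot and $g(t_0)>0$.** Then (5.4) follows from (5.3).

**Case 2: $t_0$ is not a free knot and $g(t_0)=0$.** Let $E$ be the $\mathcal P$-cell on the side considered, and take $t\in E$ near $t_0$. There $y=z$. By Lemma 4.1(i),

$$
c_i^{\mathcal Q}(t)-B_i^{\mathcal Q}(t)y(t)\ge c_i(t_0)-B_i(t_0)z(t_0).
$$

Suppose $s<\min(\underline t,t_0)$ and $y_j(s)>0$. The $\mathcal Q$-cell of $s$ lies in a cell $E'$ as in Lemma 4.1(ii), enlarged by $2\eta$ at its free endpoints. Its other endpoints belong to $Y\subseteq\mathcal Q$. Parts (ii) and (iii) of that lemma therefore give $K^{\mathcal Q}_{ij}(t,s)\ge K_{ij}(t_0,s)$.

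If $\underline t<t_0$, part (ii) also shows that $K_i(t_0,s)y(s)=0$ on $(\underline t,t_0)$. Any contribution from $s>t_0$ is nonnegative. Since $g(t_0)=0$, we obtain

$$
\rho(t)\ge\int_0^{t_0}K_i(t_0,s)\big(y(s)-z(s)\big)\,ds. \tag{5.5}
$$

Whenever $y_j\ne z_j$ somewhere in a segment before $t_0$, the function $K_{ij}(t_0,\cdot)$ is constant on that segment. By (5.2), segments contained in $(0,t_0)$ contribute zero to (5.5).

If $t_0$ itself lies in a segment, then $t_0\in E\setminus\Sigma_0$, and the row is frozen by Lemma 4.2(i). By (H), either the relevant constants on the diagonal block are zero, or all $\delta_e$ on this piece are zero. This segment also contributes zero. Hence $\rho\ge0$ near $t_0$.

**Case 3: $t_0=e\in D_\nu$ is a free knot.** Put $x=c_i(e)+\int_0^eK_i(e,s)z(s)\,ds$, so that $g(e\pm)=x-B_i(e)z_e^\pm$. We first show that, if the row is frozen at $e$, then for $t$ near $e$,

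$$
R(t)\ge x-C(e+\eta-\underline t)_+,\qquad\text{and}\qquad R(t)\ge x\ \text{ if }g(e-)=0. \tag{5.6}
$$

Discard the nonnegative contributions to $R$ of those pairs $(j,\mu)$ for which $z_j\equiv0$ on $D_\mu\cap(0,e)$. The remaining kernel entries are constants. By (5.2), pieces before $D_\nu$ contribute the same amount to $R$ as to $x$.

Suppose a remaining constant $K_{ij}$ on $D_\nu\times D_\nu$ is positive. By (H), $B$ is constant on $D_\nu$, so every window in $D_\nu$ preserves the integral of $z$. Consequently,

$$
\int_{d_{\nu-1}}^{\underline t}y_j\ge\int_{d_{\nu-1}}^ez_j-C(e+\eta-\underline t)_+,
$$

and the last term can be omitted if $z_{e,j}^-=0$. When $g(e-)=0$, Lemma 4.1(ii) forces $z^-_{e,j}=0$ for every such $j$. This proves (5.6).

*Inside $W_e$.* If $i\notin I_e$, then (5.3) gives $\rho\ge\gamma_0$ for some $\gamma_0>0$ independent of $\eta$.

Let $i\in I_e$. The row is frozen, so $R\ge x=B_i(e)\bar z_e$. By Lemma 4.1(i), we have $B'_{ij}(e)\ge0$ if $z^-_{e,j}>0$, and $B'_{ij}(e)\le0$ if $z^+_{e,j}>0$. Thus

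$$
B_i'(e)\Delta_e=-2\gamma,\qquad |B_i'(e)\bar z_e|\le\gamma,\qquad\text{where }\gamma=\sum_j|B'_{ij}(e)|\,\bar z_{e,j}.
$$

If $\gamma>0$, then (5.1) gives

$$
B_i^{\mathcal Q}(t)y(t)=x+(t-e)B_i'(e)\bar z_e-2\gamma\eta+O(\eta^2)\le x-\gamma\eta+O(\eta^2).
$$

If $\gamma=0$, the entries $B_{ij}$ with $j\in J_e$ are constant on $D_\nu$,because $e\notin\Sigma_0$. Then (5.1) gives $B_i^{\mathcal Q}y=x$ exactly. In both cases $\rho\ge0$ on $W_e$ for small $\eta$.

*Outside $W_e$.* Consider either side of $e$. If $g(t)\ge\gamma_1|t-e|$ near $e$ on that side for some $\gamma_1>0$, then (5.3) gives $\rho\ge\gamma_1\eta-O(\eta^2)\ge0$.

Otherwise $g(t)=o(|t-e|)$ on that side. By Lemma 4.2(ii), the row is frozen and $B_i^{\mathcal Q}y=x$ there. By (5.6), $\rho\ge0$ except possibly when $g(e-)>0$ and $\underline t<e+\eta<t$.

This exception concerns a single cell $Q$, and in that situation $i\notin I_e$. With $\theta=e+\eta-\underline t$, the part of $Q$ inside the window has length $\theta$. Therefore

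$$
\int_Q\rho\,dt\ge\gamma_0\theta-C\theta\eta^2\ge0 .
$$

This proves (5.4) in all cases. ■

**Theorem 5.1.** *Suppose that the data are piecewise analytic and satisfy (H). There is a finite set $\Sigma\supseteq\mathcal D$ such that, for every $Y$ with $\mathcal D\subseteq Y\subseteq\Sigma$,*

$$
\lim_{\mathcal Q\cap\Sigma=Y,\ \|\mathcal Q\|\to0}V(\mathcal Q)=v_Y:=\sup\{V(\mathcal P):\mathcal P\cap\Sigma=Y\}.
$$

*In particular, if one partition with $\mathcal P\cap\Sigma=Y$ is feasible, then so are all sufficiently fine ones with that intersection.*

*Proof.* Consider a good class with a solution $z$. For each segment $U$, choose a solution $z^U$ whose jumps in $U$ span $L_U$.

The jumps of a convex combination of $z$ and the $z^U$ depend linearly on the weights. For each $U$, a minor certifying that these jumps span $L_U$ is a polynomial in the weights that does not vanish at the vertex $z^U$. Hence combinations satisfying the hypothesis of Proposition 5.1 approach $z$.

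It follows that, within the class, $\liminf V(\mathcal Q)\ge\int a^\top z$ as $\|\mathcal Q\|\to0$. Taking $z$ optimal for any feasible member $\mathcal P$ gives $\liminf V(\mathcal Q)\ge V(\mathcal P)$. Thus the values converge to their supremum over the class. This also holds for a class with no solution.

By Proposition 4.1, finitely many good classes cover all partitions. Let $\Sigma$ be the union of their sets $Z$. Each $\mathcal C(\Sigma,Y)$ lies in one of these good classes and contains arbitrarily fine partitions. It therefore has the same limit and the same supremum. ■

**Definition 5.1.** A *profile* is an eventually periodic function $v:\mathbb N\to\mathbb R\cup\{-\infty\}$ such that $v(m)\le v(n)$ whenever $m\mid n$.

**Theorem 5.2.** *Suppose that the data are piecewise analytic and satisfy (H). There is a profile $v$ with the following properties.*

(i) *$V_n\le v(n)\le V(\mathrm{CLP})$ for every $n$.*

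(ii) *$(\mathrm P_n)$ is feasible if and only if $v(n)>-\infty$.*

(iii) *$v(n)-V_n\to0$ as $n\to\infty$ through feasible indices.*

*Proof.* A point of $D_\nu$ belongs to $\mathcal P_n$ exactly when its relative position in $D_\nu$ is rational with reduced denominator dividing $n$. Hence $Y(n)=\mathcal P_n\cap\Sigma$ is periodic in $n$.

Put $v(n)=v_{Y(n)}$ if $(\mathrm P_n)$ is feasible, and $v(n)=-\infty$ otherwise. By Theorem 5.1, $v(n)=v_{Y(n)}$ for all large $n$, so $v$ is eventually periodic.

If $m\mid n$, then $\mathcal P_m\subseteq\mathcal P_n$. By Proposition 3.1, feasibility passes from $m$ to $n$, and $v_Y$ is nondecreasing in $Y$. Thus $v$ is a profile. Properties (i)–(iii) follow from its definition, Proposition 3.1 and Theorem 5.1. ■

## 6. Converse constructions and examples

In this section $\mathcal D=\{0,1,2,3\}$. A constraint specified on only some pieces reads $0\le0$ on the others.

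### 6.1. Piecewise affine data

**Theorem 6.1.** *Let $v$ be a profile, and let $V^*\ge\max_nv(n)$ be a real number. There is a problem with piecewise affine data satisfying (H), whose dimensions depend on $v$, such that*

$$
V_n=v(n)\quad\text{for every }n,\qquad V(\mathrm{CLP})=V^*.
$$

*Proof.* An *option* is a triple $(\alpha,N,b)\in(0,1]\times\mathbb N\times\mathbb R$. We call it *available at $n$* if $n\alpha$ is an integer and $n\ge N$.

Suppose that $v$ has period $m_0$ for $n\ge N_0$. Take the following options, omitting any whose last entry is $-\infty$:

- $(1/m,\,1,\,v(m))$ for each $m<N_0$;
- $(1/m,\,N_0,\,b_m)$ for each $m\mid m_0$, where $b_m=\min\{v(n):m\mid n,\ n\ge N_0\}$;
- $(1/\sqrt2,\,1,\,V^*)$, which is never available.

We claim that $v(n)$ is the largest $b$ among the options available at $n$, with $\max\emptyset=-\infty$. Every available option has $b\le v(n)$, and equality for the maximum is clear when $n<N_0$.

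For $n\ge N_0$, put $m=\gcd(n,m_0)$. Every multiple $n'\ge N_0$ of $m$ is congruent modulo $m_0$ to some positive multiple $kn$. Hence $v(n')=v(kn)\ge v(n)$, and so $b_m=v(n)$. This proves the claim.

For each option $(\alpha_\kappa,N_\kappa,b_\kappa)$, introduce two variables $z_{\kappa1},z_{\kappa2}\ge0$. Write

$$
u_\kappa=z_{\kappa1}+z_{\kappa2},\qquad y_\kappa=\int_0^1u_\kappa\,ds .
$$

Maximize $\sum_\kappa b_\kappa y_\kappa$ subject to

$$
\sum_\kappa u_\kappa(t)\le1\quad(0<t<3),\qquad
0\le-1+\int_1^2\sum_\kappa u_\kappa\,ds\quad(2<t<3), \tag{6.1}
$$

and, for $\tau=t-1\in(0,1)$ and every $\kappa$,

$$
\begin{aligned}
(2+\tau-\alpha_\kappa)z_{\kappa1}+2z_{\kappa2}&\le2y_\kappa,\\
2z_{\kappa1}+(2-\tau+\alpha_\kappa)z_{\kappa2}&\le2y_\kappa,\\
(1+\tau)u_\kappa&\le(1+\tau+1/N_\kappa)\,y_\kappa .
\end{aligned} \tag{6.2}
$$

The first two rows adapt the forced jump of [1, Example 1] to nonnegative matrices. The assumptions of Section 2 hold with $\sigma=1$. Condition (H) holds because $K$ vanishes on the diagonal blocks.

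Consider a solution of $(\mathrm P_n)$ on a cell $\tau_-<\tau<\tau_+$ of the second piece. At least one of $\tau_+>\alpha_\kappa$ and $\tau_-<\alpha_\kappa$ holds, so the first two rows imply $u_\kappa\le y_\kappa$. Now (6.1) forces $\sum y_\kappa=1$ and $u_\kappa=y_\kappa$ on every such cell. The discretization of (6.2) then reduces to

$$
(\tau_+-\alpha_\kappa)z_{\kappa1}\le0,\qquad
(\alpha_\kappa-\tau_-)z_{\kappa2}\le0,\qquad
y_\kappa/n\le y_\kappa/N_\kappa .
$$

Thus $y_\kappa>0$ only if option $\kappa$ is available, and $V_n\le v(n)$.

Conversely, for an available option, set $z_{\kappa1}=1$ on $(0,1+\alpha_\kappa)$ and $z_{\kappa2}=1$ on $(1+\alpha_\kappa,2)$, with all other values zero. This solves $(\mathrm P_n)$ and has value $b_\kappa$. Hence $V_n=v(n)$.

In (CLP), the same constraints force $\sum y_\kappa=1$, so the value is at most $V^*$. The function just described is feasible for every option, including the last. Hence $V(\mathrm{CLP})=V^*$. ■

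For instance, $V_n$ can be $0$ for odd $n$ and $1$ for even $n$ while $V(\mathrm{CLP})=2$.

**Corollary 6.1.** *A set $S\subseteq\mathbb N$ equals $\{n:(\mathrm P_n)\text{ is feasible}\}$ for some problem with piecewise analytic data satisfying (H) if and only if $S$ is eventually periodic and closed under taking multiples.*

*Proof.* Necessity follows from Theorem 5.2. For sufficiency, apply Theorem 6.1 with $v=0$ on $S$ and $v=-\infty$ elsewhere. ■

### 6.2. Piecewise smooth data

**Theorem 6.2.** *Let $A\subseteq\{2,3,\dots\}$. Each of the following behaviors occurs for some problem with $q=2$, $p\le3$, piecewise constant $B$ and piecewise $C^\infty$ data. In particular, (H) holds.*

(i) *Every $(\mathrm P_n)$ is feasible, and $V_n=\sum_{m\in A,\ m^2\mid n}m^{-2}$.*

(ii) *$(\mathrm P_n)$ is feasible if and only if $m^2\mid n$ for some $m\in A$.*

(iii) *$(\mathrm P_n)$ is infeasible if no element of $A$ divides $n$, and it is feasible if $m\mid n$ and $n\ge2m^2$ for some $m\in A$.*

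*Proof.* For $m\in A$, put $I'_m=(1/m,\,1/m+1/m^2)$. These intervals have disjoint closures. For (i) and (ii), let $I_m=I'_m$. For (iii), let $I_m$ be the open left half of $I'_m$.

Every open set is the positivity set of a smooth function with values in $[0,1]$. Choose such functions $\psi$ and $\phi$ as follows.

- The function $\psi(\tau,s)$ is positive exactly on $\bigcup_m I_m\times I_m$.
- The zero set of $\phi$ is $\bigcup_m\bar I_m$ in $(0,1)$, and $\bigcup_m(1+\bar I'_m)$ in $(1,2)$.

Maximize $\int_0^1z_1$ over $z\ge0$ subject to

$$
\begin{aligned}
z_1(t)+z_2(t)&\le1&&(0<t<3),\\
z_2(t)&\le\int_0^1\big[(1-\psi(t-1,s))z_1(s)+z_2(s)\big]ds&&(1<t<2),\\
0&\le-2+\int_0^2\big[(1-\phi(s))z_1(s)+z_2(s)\big]ds&&(2<t<3).
\end{aligned} \tag{6.3}
$$

The last two constraints share one row.

Fix $n$. Call $m\in A$ *resolved* if every cell meeting $I_m$ lies in $I'_m$. Let $\ell_n$ be the total length of the cells contained in intervals $I_m$ with $m$ resolved. We claim that $V_n=\ell_n$.

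In $(\mathrm P_n)$, the first and third constraints force $z_1+z_2=1$ on $(0,2)$. They also force $z_1=0$ on every cell where $\phi\not\equiv0$.

Suppose that $z_1>0$ on a cell $E'\subseteq(0,1)$. Then $E'\subseteq I_m$ for some $m$. For each cell $E$ meeting $I_m$, we have $\sup_{E\times E'}\psi>0$. The second constraint gives $z_2<1$, hence $z_1>0$, on $1+E$. Therefore $E\subseteq I'_m$. Thus $m$ is resolved, and $V_n\le\ell_n$.

Conversely, set $z_1=1$ on the cells counted by $\ell_n$. Also set $z_1=1$ on $1+E$ whenever $E$ meets some $I_m$ with $m$ resolved. Set $z_1=0$ elsewhere and $z_2=1-z_1$. This solves $(\mathrm P_n)$ with value $\ell_n$, proving the claim.

When $I_m=I'_m$, the index $m$ is resolved exactly when both endpoints of $I_m$ are knots, that is, when $m^2\mid n$. This proves (i).

For (ii) and (iii), add the row

$$
0\le2-t+\int_0^1z_1\,ds+\int_2^tz_2\,ds\qquad(2<t<3).
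$$

On the first cell of the third piece, its discretization requires $\int_0^1z_1\ge1/n$. With $z_2=1$ on that piece, the other cells impose the same condition. Since $\ell_n$ is a multiple of $1/n$, the new problem is feasible exactly when $\ell_n>0$. This proves (ii).

In (iii), a resolved index has $1/m$ as a knot, so $m\mid n$. If $m\mid n$ and $n\ge2m^2$, then $m$ is resolved and $I_m$ contains a cell. This proves (iii). ■

Taking $A=\{2,3,\dots\}$ in (ii) gives a problem that is feasible exactly at the non-squarefree indices. This set is not eventually periodic, since the residue class of $1$ modulo any period contains infinitely many primes and infinitely many squares. Hence Theorems 5.1 and 5.2 both fail for piecewise $C^\infty$ data.

**Remark 6.1.** Condition (H) is used only to control the partial integrals in (5.5) and (5.6). We do not know whether it can be removed from Theorems 5.1 and 5.2. We also do not know whether every set closed under multiples occurs exactly for piecewise $C^\infty$ data. Theorem 6.2(iii) realizes any such set not containing $1$ up to finitely many multiples of each of its elements.
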